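# A Sharp Isoperimetric Threshold for Marginal Inequalities on Large Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Liu and Tong showed that the marginals of a smooth, strongly log-concave graphical model are controlled by the largest blockwise score error, uniformly in the dimension. They left the relaxation of log-concavity open. We determine how far it can be relaxed on the scale of isoperimetric inequalities modeled on $e^{-|x|^\alpha}$, which runs from Cheeger's inequality ($\alpha=1$) to the Gaussian one ($\alpha=2$). On $\nu$-dimensional lattices, the marginal inequality in total variation is dimension-free if and only if $\alpha>2-\frac1{\nu+1}$. For $L^2$ score errors, as used in score matching, the threshold is $2-\frac2{\nu+2}$. At and below the threshold, we construct smooth pairwise models and targets for which all score errors tend to zero while two corresponding one-dimensional marginals become mutually singular. A matching upper bound shows that the worst-case influence of a score error at distance $r$ decays like $r^{-(\alpha-1)/(2-\alpha)}$. Together, these results give the order of the optimal constant on every graph of polynomial growth.

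**Keywords:** Functional inequality, isoperimetry, graphical models, score matching, lower bounds

**Mathematics Subject Classification:** 60E15, 60J60, 62H22

## 1 Introduction

Score matching and many related methods control the error in the score function of a distribution, whereas the quantities of interest often involve only a few variables. Passing from one to the other through a global functional inequality costs a factor that grows with the dimension. Cui, Liu and Tong [8] removed this factor for smooth, strongly log-concave models on graphs of polynomial growth. They named the relaxation of log-concavity as a direction for future work.

In this paper, we keep the sparsity and smoothness assumptions and replace convexity by an isoperimetric inequality for the joint distribution. The amount of isoperimetry needed turns out to depend on the growth of the graph. It is always more than a Poincaré inequality and always less than a logarithmic Sobolev inequality. Our goal is to identify it exactly.

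### 1.1 Functional inequalities via isoperimetry

Write $x=(x_1,\dots,x_K)\in\mathbb R^d$ with blocks $x_j\in\mathbb R^{d_j}$. For $B\subseteq[K]$, let $\nabla_B$ be the gradient in the blocks of $B$, and let $\pi_B$ be the corresponding marginal of $\pi$. We use $|\cdot|$ for the Euclidean norm and $C_b^1$ for bounded functions with bounded continuous gradient. The model $\pi$ and the target $\rho$ have positive $C^1$ densities, and the *score errors* are
$$s_j=\nabla_j\log\rho-\nabla_j\log\pi,\qquad s=(s_1,\dots,s_K).$$

For a Borel set $A$, define
$$\operatorname{Per}_B(A)=\inf\Big\{\liminf_n\int|\nabla_Bg_n|\,d\pi:\ g_n\in C_b^1,\ 0\le g_n\le1,\ g_n\to1_A\text{ in }L^1(\pi)\Big\},$$
and let $\operatorname{Per}=\operatorname{Per}_{[K]}$. By mollification, Lipschitz $g_n$ give the same infimum. For $q\in[0,1]$, put
$$\bar q=\min\{q,1-q\},\qquad \ell(q)=\log(e/\bar q).$$
Products of $\bar q$ with powers of $\ell(q)$ are taken to vanish at $q=0,1$.

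**Definition 1.** Let $1\le\alpha\le2$, $\beta=1-1/\alpha$ and $\mathcal I(q)=\bar q\,\ell(q)^\beta$. We call $\pi$ **$(\alpha,m)$-isoperimetric** if $\operatorname{Per}(A)\ge\sqrt m\,\mathcal I(\pi(A))$ for every Borel set $A$.

For a bounded Lipschitz function $g$, the approximations $\min\{1,(g-u)_+/\epsilon\}$ give
$$\operatorname{Per}_B(\{g>u\})\le\liminf_{\epsilon\downarrow0}\frac1\epsilon\int_{u<g\le u+\epsilon}|\nabla_Bg|\,d\pi.\tag{1}$$
By Fatou's lemma, Definition 1 therefore implies
$$\sqrt m\int_{\mathbb R}\mathcal I(\pi(g>u))\,du\le\int|\nabla g|\,d\pi.\tag{2}$$

Definition 1 is equivalent to the usual formulation with Minkowski content [5], and it becomes stronger as $\alpha$ increases. The case $\alpha=1$ is Cheeger's inequality, which implies a Poincaré inequality. At the other end, there is an absolute constant $c_0\in(0,1]$ such that every $m$-strongly log-concave distribution is $(2,c_0^2m)$-isoperimetric [3]. Products of the density proportional to $e^{-|t|^\alpha}$ are $(\alpha,m)$-isoperimetric with $m$ independent of the dimension [4].

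**Proposition 1.** *If $\pi$ is $(\alpha,m)$-isoperimetric and $1\le p\le2$, then*
$$\mathrm{TV}(\rho,\pi)\le m^{-1/2}\,\mathbb E_\rho|s|\le m^{-1/2}K^{1/p}\max_j\|s_j\|_{L^p(\rho)}.$$

*Proof.* Let $u_0$ be a median of $f=\rho/\pi$ under $\pi$. Then
$$\tfrac12\|f-1\|_{L^1(\pi)}\le\|f-u_0\|_{L^1(\pi)}=\int_0^\infty\overline{\pi(f>u)}\,du.\tag{3}$$
For $f\in C_b^1$, apply (2). The general case follows by the cutoff in Section S1.2. The second inequality uses $|s|^p\le\sum_j|s_j|^p$. ∎

This standard bound ignores the graph, and it is the same for every $\alpha$.

### 1.2 Roadmap: the optimal constant in the marginal inequality

Let $\mathsf G$ be a connected graph on $[K]$ with graph distance $\mathsf d$. As in [8], it is *$(S,\nu)$-local* if every ball of radius $r$ has at most $1+Sr^\nu$ vertices. Its degrees are then at most $S$. A density $\pi\propto e^{-V}$ has *dependency graph* $\mathsf G$ if $\nabla^2_{jk}V=0$ whenever $\mathsf d(j,k)>1$.

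Suppose that $\mathsf G$ is $(S,\nu)$-local and $mI\preceq\nabla^2V\preceq MI$, and put $\kappa=M/m$. Theorems 1 and 4 of [8] give
$$\max_i\mathsf W_1(\rho_i,\pi_i)\le\frac{S\,\nu!\,\kappa^\nu}{m}\max_j\|s_j\|_{L^1(\rho)}.\tag{4}$$
We study this inequality on a larger class.

**Definition 2.** For $0<m\le M$, let $\mathscr M(\mathsf G;\alpha,m,M)$ consist of the $(\alpha,m)$-isoperimetric densities $\pi\propto e^{-V}$ with dependency graph $\mathsf G$, $V\in C^2$ and $-MI\preceq\nabla^2V\preceq MI$. The **optimal marginal constant** at a vertex $i$ is
$$\mathsf C_p(\mathsf G,i)=\sup\frac{\mathrm{TV}(\rho_i,\pi_i)}{\max_j\|s_j\|_{L^p(\rho)}},$$
where the supremum runs over all block dimensions, all $\pi\in\mathscr M(\mathsf G;\alpha,m,M)$ and all $\rho\ne\pi$.

For $1\le\alpha<2$ and $1\le p\le2$, set
$$a=\frac{\alpha-1}{2-\alpha}=\frac{\beta}{1-2\beta},\qquad \Sigma=\Sigma(\mathsf G,i)=\sum_{j\in[K]}(1+\mathsf d(i,j))^{-ap}.\tag{5}$$
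Our main result is that, for $1<\alpha<2$ and fixed $\kappa\ge\kappa_0(S)$,
$$\mathsf C_p(\mathsf G,i)\asymp m^{-1/2}\,\Sigma^{1/p}\tag{6}$$
uniformly over all $(S,\nu)$-local graphs. Section 2 constructs the examples that give the lower bound. Section 3 establishes the upper bound, which holds on every graph. Section 4 derives the thresholds. The proofs are in the appendices.

**Remark 1.** For $\alpha<2$ one has to use bounded test functions. Translating the one-dimensional density proportional to $\exp(-(1+x^2)^{\alpha/2})$ by a large $t$ gives $\mathsf W_1=t$, with score error $O(t^{\alpha-1})$. Total variation removes this tail effect, which has nothing to do with the dimension. Our lower bound uses a test function that is both bounded and Lipschitz, so it applies to both metrics.

### 1.3 Related work on marginal inequalities

The closest quantitative results are (4), the bounds for localized diffusion models in [9], and the work on delocalization of Langevin bias [7, 11]. The first three of these papers use strong log-concavity. Lacker and Zhou [11] replace it by a logarithmic Sobolev inequality together with transport inequalities for conditional distributions. Our upper bound assumes neither. For reverse diffusions, [16, 17] compare local laws over a finite time horizon, under assumptions on the propagation of errors along the sampler.

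In statistical mechanics, the link between logarithmic Sobolev inequalities and spatial mixing goes back to Stroock and Zegarliński [15]. Zitt [18] proved uniqueness of the Gibbs measure for a class of unbounded lattice systems under sufficiently strong Beckner inequalities. The idea that an inequality weaker than the logarithmic Sobolev inequality can overcome polynomial growth is therefore already in [18]. That result is a sufficient condition for exact Gibbs measures, whose local score errors vanish. We prove a linear error bound for arbitrary targets and show that its hypothesis is sharp.

Known negative results for score errors have different causes. Those of [10] come from poor isoperimetry, and those of [6] concern Langevin dynamics run with an estimated score. Our examples have uniformly good isoperimetry and concern the distributions themselves.

The proofs use several established ideas. Combining a short-time gradient bound with isoperimetry comes from Ledoux [12] and Bakry and Ledoux [3], and we obtain the gradient bound by a Girsanov coupling in the manner of [1]. Tracking concave functions of level-set volumes follows Lovász and Simonovits [13] and Morris and Peres [14]. The iteration over nested neighborhoods is in the spirit of [11], and Lemma 1 is a variant of the Lyapunov method of [2].

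## 2 Examples of graphical models with unstable marginals

### 2.1 Construction of the model

Let $\mathsf G$ have degrees at most $S$. Fix a vertex $i$ and a breadth-first spanning tree rooted at $i$. Write $|j|=\mathsf d(i,j)$, and write $j\to k$ when $k$ is a child of $j$. With $\Sigma$ as in (5), define
$$F=8\log\Sigma,\qquad F_j=\max\{F,(1+|j|)^a\},\qquad \widetilde\Sigma=\sum_jF_j^{-p}\le\Sigma.$$

Fix two smooth functions on $\mathbb R$:

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$;
- $b$ is nonnegative, is supported in $[2,8]$, and satisfies $b(t)=5(7-t)$ on $[4,6]$.

The model has scalar blocks and density $\pi\propto e^{-V}$, where
$$V(x)=\tfrac12|x|^2+U(x),\qquad U(x)=\sum_{j\to k}F_j^2\,b(x_j/F_j)\,\chi(x_k/F_k).\tag{7}$$
If $j^-$ denotes the parent of $j$, then
$$\partial_jV=x_j+F_j\,b'\Big(\frac{x_j}{F_j}\Big)\sum_{k:\,j\to k}\chi\Big(\frac{x_k}{F_k}\Big)+\frac{F_{j^-}^2}{F_j}\,b\Big(\frac{x_{j^-}}{F_{j^-}}\Big)\chi'\Big(\frac{x_j}{F_j}\Big).\tag{8}$$
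The last term is nonnegative, and it is absent at the root.

The interaction acts as a latch. A raised child creates a well that holds its parent near $5F_j$, while a raised parent can only push its child down. Hence an entire path from $i$ to $k$ can be held up by a force at $k$ alone.

The exponent $a$ has a heuristic explanation. A raised path of length $r$ and height $H$ has energy of order $rH^2$, and the restoring force at its end is of order $H$. Isoperimetry requires $H\gtrsim(rH^2)^\beta$, that is, $H\gtrsim r^a$. The target will choose the endpoint $k$ at random, so that each vertex supplies this force only rarely.

### 2.2 From latches to unstable marginals

**Theorem 1.** *For every $S$, there are positive constants $m_0,\kappa_0,\Sigma_0$ with the following property. Let $1\le\alpha<2$ and $1\le p\le2$, let $\mathsf G$ have degrees at most $S$, and suppose $\Sigma\ge\Sigma_0$. Then the model (7) belongs to $\mathscr M(\mathsf G;\alpha,m_0,\kappa_0m_0)$. It satisfies $\pi\le(1-\Sigma^{-1})^{-1}\gamma$, where $\gamma$ is the standard Gaussian density. Moreover, there is a smooth positive density $\rho$ such that*
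$$\max_j\|s_j\|_{L^p(\rho)}\le52\,\widetilde\Sigma^{-1/p},\qquad \pi(x_i>F)\le\Sigma^{-1},\qquad \rho(x_i\ge4F)\ge1-\Sigma^{-1}.$$
*In particular, $\mathrm{TV}(\rho_i,\pi_i)\ge1-2/\Sigma$.*

The proof is in Section S1.1. Its main point is that $m_0$ does not depend on the graph. To show this, we measure the raised part of a configuration by the $1$-Lipschitz function
$$R(x)=\Big(\sum_j\min\{(x_j-F_j)_+,F_j\}^2\Big)^{1/2}.$$
Where $R$ is small, we compare $\pi$ with the Gaussian. Where $R$ is large, we use the following lemma, proved in Section S2.1.

**Lemma 1.** *Suppose $F\ge2\sqrt S$, and put $\varepsilon=\sum_jF_je^{-F_j/2}$. For every Borel set $A$ and every $r>0$,*
$$\max\{F,r^{2\beta}\}\,\pi(A\cap\{R>r\})\le6\operatorname{Per}(A)+6\varepsilon\,\pi(A).$$

**Remark 2.** The models (7) have a uniform Poincaré constant, and their densities are at most $1+o(1)$ times the Gaussian density as $\Sigma\to\infty$. Adding sub-Gaussian tails to the hypotheses therefore does not restore the marginal inequality. With $p=1$ and the test function $\min\{1,(x_i-F)_+\}$, Theorem 4 of [8] shows that these models can be $\delta$-localized only if $\delta\gtrsim\widetilde\Sigma$.

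## 3 Error analysis for isoperimetric density approximations

The next theorem shows that latches transmit score errors as efficiently as any model in the class can.

**Theorem 2.** *Let $1<\alpha<2$, $1\le p\le2$ and $\pi\in\mathscr M(\mathsf G;\alpha,m,M)$. Put $L=6400\,\kappa/(2-\alpha)$. For every target $\rho$ and every nonempty $\mathcal J\subseteq[K]$,*
$$\mathrm{TV}(\rho_{\mathcal J},\pi_{\mathcal J})\le\frac{256}{\beta\sqrt m}\Bigg(\sum_j\Big(1+\frac{\mathsf d(\mathcal J,j)}L\Big)^{-ap}\|s_j\|_{L^p(\rho)}^p\Bigg)^{1/p}.$$

The proof is in Section S1.2. There is no restriction on the degrees or the block dimensions, and $\rho$ need not be a graphical model.

**Example 1.** Let $V(x)=\sum_jv((Ax)_j)$, where $A$ is sparse and $\|A\|,\|A^{-1}\|$ are bounded. Let $v(t)=(1+t^2)^{\alpha/2}+w(t)$, where $w\in C^2$ and $w,w''$ are bounded. The monotone map from the law proportional to $e^{-|t|^\alpha}$ to the law proportional to $e^{-v}$ is Lipschitz. Thus $\pi$ is a Lipschitz image of the product measure in [4], and Theorem 2 applies with dimension-free $m$ and $M$. These models need not be log-concave, and their tails rule out a logarithmic Sobolev inequality.

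In the rest of this section, we rescale so that $m=1$ and $M=\kappa$.

### 3.1 Langevin dynamics with frozen blocks

For $B\subseteq[K]$, write $x=(y,z)$ with $y=x_B$, and define
$$dZ_t=-\nabla_zV(y,Z_t)\,dt+\sqrt2\,dW_t,\quad Z_0=z,\qquad Q_Bg(y,z)=\mathbb E\,g(y,Z_{1/\kappa}).$$
For $B=[K]$, let $Q_B$ be the identity. The Markov operator $Q_B$ preserves $\pi$, because it preserves the conditional distributions given $y$. Put $\Upsilon(v)=\bar v\sqrt{\ell(v)}$.

**Lemma 2.** *The operator $Q_B$ maps $C_b^1$ into itself. If $B$ contains $j$ and all its neighbors, then $\nabla_jQ_B=Q_B\nabla_j$. If $g\in C_b^1$ takes values in $[0,1]$, then*
$$|\nabla Q_Bg|\le Q_B|\nabla_Bg|+2\sqrt\kappa\,\Upsilon(Q_Bg).\tag{9}$$

The left side of (9) is the full gradient. This is why isoperimetry of the joint distribution will suffice.

### 3.2 Level-set functionals

Let $\Theta(q)=\bar q\,\ell(q)$ and $\eta=1/(1600\kappa)$. The next lemma says that $Q_B$ spreads out a set unless the set has large perimeter in the frozen directions.

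**Lemma 3.** *Let $q=\pi(A)\in(0,1)$ and $\ell=\ell(q)$. Then*
$$\Theta(q)-\int_0^1\Theta\big(\pi(Q_B1_A>v)\big)\,dv\ \ge\ \eta\,\ell^{2\beta-1}\Big(\Theta(q)-16\,\ell^{1-\beta}\operatorname{Per}_B(A)\Big)_+.$$

For $\Lambda\ge1$, put $\Theta_\Lambda(q)=\min\{\bar q,\Theta(q)/\Lambda\}$. Define
$$\Phi_\Lambda(h)=\int_0^\infty\Theta_\Lambda(\pi(h>u))\,du,\qquad \mathcal E_B(h)=\int|\nabla_Bh|^p\,h^{1-p}\,d\pi.$$
By (3), $\Phi_1$ controls total variation, while $\Phi_\Lambda(h)\le\|h\|_\infty/\Lambda$. Each application of the frozen dynamics allows us to increase $\Lambda$.

**Lemma 4.** *Let $h\in C_b^1$ satisfy $\inf h>0$ and $\int h\,d\pi=1$. Let $1\le\Lambda\le\Lambda_+$ and $t=\eta\Lambda_+^{2\beta-1}$, and suppose $\Lambda\ge(1-t/2)\Lambda_+$. For $0<\tau\le1/64$,*
$$\Phi_\Lambda(Q_Bh)\le\Phi_{\Lambda_+}(h)+\frac t\Lambda\Big(96\,\tau+16\,\tau^{1-p}\Lambda_+^{1-\beta p}\,\mathcal E_B(h)\Big).$$

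Lemmas 2–4 are proved in Sections S2.2–S2.4.

## 4 Application: sharp thresholds and localized score matching

**Theorem 3.** *Let $1\le p\le2$ and $\kappa\ge\kappa_0(S)$.*

*(1) If $1\le\alpha<2$ and $\mathsf G$ has degrees at most $S$, then*
$$c(S)\,\frac{\Sigma^{1/p}}{\log(e\Sigma)}\le\sqrt m\,\mathsf C_p(\mathsf G,i)\le C(\alpha,\kappa)\,\Sigma^{1/p}.$$
*Hence the marginal inequality is dimension-free on a family of such graphs if and only if $\Sigma(\mathsf G,i)$ is bounded over the family.*

*(2) If $1<\alpha<2$ and $\mathsf G$ is $(S,\nu)$-local, the lower bound improves to $c(\alpha,S,\nu)\,\Sigma^{1/p}$.*

**Corollary 1.** *Let $1<\alpha<2$, $1\le p\le2$, and*
$$\alpha_*=2-\frac p{\nu+p}.$$

*(1) If $\alpha>\alpha_*$ and $\mathsf G$ is $(S,\nu)$-local, then every $\pi\in\mathscr M(\mathsf G;\alpha,m,M)$ satisfies*
$$\mathrm{TV}(\rho_{\mathcal J},\pi_{\mathcal J})\le\frac{C(\alpha,\nu,p)}{\sqrt m}\big(S\kappa^\nu|\mathcal J|\big)^{1/p}\max_j\|s_j\|_{L^p(\rho)}.$$

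*(2) On the lattice $\{1,\dots,n\}^\nu$, with $K=n^\nu\ge2$ and fixed $\kappa\ge\kappa_0(3^\nu)$,*
$$\sqrt m\,\mathsf C_p(\mathsf G,i)\asymp\begin{cases}1,&\alpha>\alpha_*,\\ (\log K)^{1/p},&\alpha=\alpha_*,\\ K^{1/p-a/\nu},&\alpha<\alpha_*.\end{cases}$$

Both results are proved in Section S1.3. For $p=1$, part (1) of the corollary has the same factor $S\kappa^\nu$ as (4).

**Remark 3.** For $\alpha=1$ we have $\Sigma=K$. Under a Cheeger or Poincaré inequality alone, sparsity therefore improves the factor $K^{1/p}$ of Proposition 1 by at most a logarithm, even on a path.

**Remark 4.** For a well-specified family, the population objective of localized score matching in [8] is $\max_j\mathbb E_\rho|s_j|^2$. On $\nu$-dimensional lattices, a small value of this quantity certifies the marginals of an arbitrary target, uniformly in the dimension, exactly when $\alpha>2-\frac2{\nu+2}$. For $\nu=1,2,3$, these thresholds are $\frac43,\frac32,\frac85$, whereas the $L^1$ thresholds are $\frac32,\frac53,\frac74$. Between the two, the guarantee for score matching holds, but it cannot be obtained from an $L^1$ inequality and Cauchy–Schwarz as it is in [8].

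## 5 Conclusion

We have determined how far log-concavity in the marginal inequality of [8] can be weakened on the isoperimetric scale. The dimension-free inequality survives exactly when the influence profile $(1+r)^{-(\alpha-1)/(2-\alpha)}$ is $p$-summable over the graph.

We have not determined the threshold for $p>2$ or the optimal dependence on $\kappa$. Our examples have bounded Hessians, but the heights of their interactions grow with the graph. They therefore do not settle the corresponding question for uniformly bounded interactions.

## S1 Proofs of the main results

### S1.1 Proof of Theorem 1

Throughout, $\Sigma_0$ is taken sufficiently large in terms of $S$.

**I. Elementary bounds.** Since $F_j\le F_k$ when $j\to k$, the Hessian of each term of $U$ is bounded by an absolute constant. The term and its gradient vanish unless $x_j>2F_j$ and $x_k>2F_k$. Also, $R^2\ge\sum_jF_j^2\,1_{\{x_j\ge2F_j\}}$. Thus, for some $C_1=C_1(S)\ge1$,
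$$\|\nabla^2U\|\le C_1,\qquad0\le U\le C_1R^2,\qquad|\nabla U|\le C_1R,\qquad U=0\text{ on }\{R<F\}.\tag{10}$$
Next, since $p\le2$,
$$\varepsilon=\sum_jF_je^{-F_j/2}\le\widetilde\Sigma\,\sup_{t\ge F}t^3e^{-t/2}\le F^3\Sigma^{-3}\le\Sigma^{-1}.$$
The normalizing constant $z_U=\int e^{-U}d\gamma$ satisfies
$$1\ge z_U\ge\gamma(R=0)\ge1-\sum_je^{-F_j^2/2}\ge1-\Sigma^{-1}.$$
This gives the stated bound on the density, and $\pi(x_i>F)\le2e^{-F^2/2}\le\Sigma^{-1}$.

**II. Isoperimetry.** Perimeter is invariant under taking complements, so let $q=\pi(A)\in(0,1/2]$. Put
$$\ell=\ell(q),\qquad\sigma=\frac{c_0}{40C_1},\qquad r=\max\{F/2,\ \sigma\sqrt\ell\}.$$

Suppose first that $\pi(A\cap\{R>r\})\ge q/2$. Since $6\varepsilon\le F/4$, Lemma 1 gives
$$\operatorname{Per}(A)\ge\frac q{24}\max\{F,r^{2\beta}\}\ge\frac\sigma{24}\,q\,\ell^\beta.$$

Otherwise, $\pi(A\cap\{R\le r\})\ge q/2$. Let $\zeta=\min\{1,(2-R/r)_+\}$. On $\{R<2r\}$, either $R<F$ or $R<2\sigma\sqrt\ell$. By (10), on this set,
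$$U\le\frac\ell{10},\qquad|\nabla U|\le\frac{c_0}{20}\sqrt\ell.$$
Moreover, $|\nabla\zeta|\le2/F\le c_0/20$.

Take $g_n\to1_A$ as in the definition of perimeter, and set
$$w_n=g_n\zeta e^{-U}/z_U,\qquad w=1_A\zeta e^{-U}/z_U.$$
The functions $w_n$ are bounded and Lipschitz, and $w_n\to w$ in $L^1(\gamma)$. We also have
$$\int w\,d\gamma\ge\frac q2,\qquad\gamma(w>0)\le e^{\ell/10}q=e^{1-0.9\ell}\le0.6.$$
For $0<v\le e^{1-0.9\ell}$, we have $\bar v\ge2v/3$ and $\ell(v)\ge0.9\ell$, so $\bar v\sqrt{\ell(v)}\ge v\sqrt\ell/2$. Gaussian isoperimetry in the form (2), together with Fatou's lemma, yields
$$\liminf_n\int|\nabla w_n|\,d\gamma\ge\frac{c_0}2\sqrt\ell\int w\,d\gamma\ge\frac{c_0}4q\sqrt\ell.$$
On the other hand, the product rule gives
$$\int|\nabla w_n|\,d\gamma\le\int|\nabla g_n|\,d\pi+\frac{c_0}{10}\sqrt\ell\int g_n\,d\pi.$$
Hence $\operatorname{Per}(A)\ge c_0q\sqrt\ell/8\ge\sigma q\ell^\beta/24$.

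Thus $\pi\in\mathscr M(\mathsf G;\alpha,m_0,\kappa_0m_0)$, with $m_0=(\sigma/24)^2$ and $\kappa_0=(1+C_1)/m_0$.

**III. The target.** Fix a smooth function $\omega:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Let $\varphi$ be the probability density proportional to $e^{-t^2/2}\omega(t/F)^2$. Where $\varphi>0$, put
$$\xi(t)=(\log\varphi)'(t)+t=\frac{2\,\omega'(t/F)}{F\,\omega(t/F)}.$$
Since $\omega'(t/F)=0$ for $|t|<F/2$, we have $\int\xi^2\varphi\le Ce^{-F^2/8}\le\Sigma^{-2}$. Hence $\int|\xi|^p\varphi\le\Sigma^{-1}$.

For a vertex $k$, let $\mu_j^k=5F_j$ if $j$ lies on the tree path from $i$ to $k$, endpoints included, and let $\mu_j^k=0$ otherwise. Define
$$\rho^k(x)=\prod_j\varphi(x_j-\mu_j^k),\qquad\rho=\Sigma^{-1}\pi+(1-\Sigma^{-1})\sum_k\frac{F_k^{-p}}{\widetilde\Sigma}\,\rho^k.$$
Every $\rho^k$ is supported in $\{x_i\ge4F\}$, which gives the claim on $\rho(x_i\ge4F)$.

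On the support of $\rho^k$, the ratio $x_j/F_j$ lies in $[4,6]$ on the path and in $[-1,1]$ off it. Each path vertex other than $k$ has exactly one child on the path. By (8),
$$\partial_jV=x_j-\mu_j^k+5F_k1_{\{j=k\}},$$
and therefore
$$\partial_j\log(\rho^k/\pi)=5F_k1_{\{j=k\}}+\xi(x_j-\mu_j^k).$$
At each point, the score error of the mixture is the posterior average of the score errors of its components. The component $\pi$ contributes zero. Jensen's inequality gives
$$\|s_j\|_{L^p(\rho)}^p\le2\sum_k\frac{F_k^{-p}}{\widetilde\Sigma}\Big((5F_k)^p1_{\{j=k\}}+\Sigma^{-1}\Big)\le\frac{52}{\widetilde\Sigma}.\qquad∎$$

### S1.2 Proof of Theorem 2

The change of variables $x\mapsto\sqrt m\,x$ reduces the claim to $m=1$ and $M=\kappa$. Let $f=\rho/\pi$, so that
$$\|s_j\|_{L^p(\rho)}^p=\mathcal E_{\{j\}}(f)=p^p\int|\nabla_jf^{1/p}|^p\,d\pi.$$
We may assume that these quantities are finite.

We may also assume that $f\in C_b^1$ and $\inf f>0$. Indeed, take a smooth compactly supported cutoff $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ near the origin. The functions $\zeta(\cdot/n)f^{1/p}+1/n$ converge to $f^{1/p}$ in $W^{1,p}(\pi)$. Their normalized $p$-th powers have the required properties, and both sides of the theorem pass to the limit.

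Let $B_r=\{j:\mathsf d(\mathcal J,j)\le r\}$. Fix $n$, and define
$$h_{n+1}=f,\qquad h_r=Q_{B_r}h_{r+1}\quad(r=n,\dots,0).$$
None of these operators moves $x_{\mathcal J}$, so $h_0\pi$ and $\rho$ have the same $\mathcal J$-marginal. By (3),
$$\mathrm{TV}(\rho_{\mathcal J},\pi_{\mathcal J})\le\Phi_1(h_0).\tag{11}$$
By Lemma 2, $\nabla_{B_r}$ commutes with $Q_{B_k}$ for $k>r$. The map $(v,h)\mapsto|v|^ph^{1-p}$ is jointly convex, so Jensen's inequality and $p\le2$ give
$$\mathcal E_{B_r}(h_{r+1})\le\mathcal E_{B_r}(f)\le\sum_{j\in B_r}\|s_j\|_{L^p(\rho)}^p.\tag{12}$$

For real $r\ge0$, let
$$\Lambda_r=\Big(1+\tfrac12(1-2\beta)\eta r\Big)^{1/(1-2\beta)},\qquad t_r=\eta\Lambda_{r+1}^{2\beta-1}.$$
Then $\Lambda_0=1$ and $\frac d{dr}\Lambda_r=\frac\eta2\Lambda_r^{2\beta}$. Consequently,
$$\Lambda_r\ge(1-t_r/2)\Lambda_{r+1}\ge\Lambda_{r+1}/2.$$
For $\lambda>0$ and integers $k\ge0$, it follows that
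$$\sum_{r\ge k}\frac{t_r}{\Lambda_r}\Lambda_{r+1}^{1-\lambda}\le2\eta\sum_{r\ge k}\Lambda_{r+1}^{2\beta-1-\lambda}\le2\eta\int_k^\infty\Lambda_r^{2\beta-1-\lambda}\,dr=\frac4\lambda\Lambda_k^{-\lambda}.\tag{13}$$

Apply Lemma 4 with $h=h_{r+1}$, $B=B_r$, $\Lambda=\Lambda_r$ and $\Lambda_+=\Lambda_{r+1}$, and sum over $r=0,\dots,n$. Using (11), (12), and (13) with $\lambda=1$ and $\lambda=\beta p$, we obtain
$$\mathrm{TV}(\rho_{\mathcal J},\pi_{\mathcal J})\le\frac{\|f\|_\infty}{\Lambda_{n+1}}+384\,\tau+\frac{64}\beta\,\tau^{1-p}\Delta^p,\qquad\Delta^p:=\sum_j\Lambda_{\mathsf d(\mathcal J,j)}^{-\beta p}\|s_j\|_{L^p(\rho)}^p.$$

Let $n\to\infty$. If $0<\Delta\le1/64$, choose $\tau=\Delta$. Since $\beta<1/2$, this gives $\mathrm{TV}\le256\Delta/\beta$. The same bound is trivial if $\Delta>1/64$, and it follows by letting $\tau\to0$ if $\Delta=0$.

Finally, $\frac12(1-2\beta)\eta=(2-\alpha)/(3200\alpha\kappa)\ge1/L$, so $\Lambda_r^{-\beta}\le(1+r/L)^{-a}$. ∎

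### S1.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* For $\alpha=1$, the upper bound is Proposition 1. For $\alpha>1$, it follows from Theorem 2 and $(1+r/L)^{-a}\le L^a(1+r)^{-a}$.

For the lower bounds, a dilation reduces us to $m=m_0$. The standard Gaussian and its unit translate in coordinate $i$ give $\mathsf C_p\ge1/3$, which covers every bounded range of $\Sigma$. For large $\Sigma$, Theorem 1 gives
$$\mathsf C_p\ge\widetilde\Sigma^{1/p}/104.$$
Since $F_j\le F(1+|j|)^a$, we have $\widetilde\Sigma\ge\Sigma/F^p$. This proves part (1).

In part (2), the terms of $\Sigma$ and $\widetilde\Sigma$ agree unless $(1+|j|)^a<F$. Thus
$$\widetilde\Sigma\ge\Sigma-1-S(8\log\Sigma)^{\nu/a}\ge\Sigma/2$$
once $\Sigma$ is large in terms of $\alpha,S,\nu$. ∎

*Proof of Corollary 1.* The sign of $\alpha-\alpha_*$ equals the sign of $ap-\nu$. If $ap>\nu$, then
$$\sum_j\Big(1+\frac{\mathsf d(\mathcal J,j)}L\Big)^{-ap}\le|\mathcal J|\int_0^\infty\big(1+S(Lu)^\nu\big)\frac{ap\,du}{(1+u)^{ap+1}}\le|\mathcal J|\Big(1+\frac{ap\,SL^\nu}{ap-\nu}\Big).$$
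Theorem 2 now gives part (1). The lattice is $(3^\nu,\nu)$-local and has $\Sigma\asymp\sum_{r=1}^nr^{\nu-1-ap}$ at every vertex. Part (2) therefore follows from Theorem 3. ∎

## S2 Proofs of the auxiliary lemmas

### S2.1 Proof of Lemma 1

Let $\psi(t)=\min\{1,(2-t)_+\}$, and define
$$\theta_j(x)=\min\{1,e^{x_j-F_j}\}\prod_{k:\,j\to k}\psi(x_k/F_k),\qquad Y_j=F_j\theta_j,\qquad T=|Y|.$$

**I. Size of the vector field.** We claim that
$$T\ge\max\{F,R^{2\beta}\}\quad\text{on }\{R>0\}.\tag{14}$$
Call $j$ *raised* if $x_j>F_j$, and call it a *tip* if it is raised and has no raised child. A tip has $\theta_j=1$. Every raised vertex lies on the path from the root to some tip, so $T\ge F$ when $R>0$. This proves (14) if $\beta=0$.

If $\beta>0$, then $1+|k|\le F_k^{1/a}$ and $2+1/a=1/\beta$. Since $F_j$ is nondecreasing along paths from the root,
$$R^2\le\sum_{j\text{ raised}}F_j^2\le\sum_{k\text{ tip}}(1+|k|)F_k^2\le\sum_{k\text{ tip}}F_k^{1/\beta}\le T^{1/\beta}.$$
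The last step uses $1/\beta\ge2$. This proves (14).

**II. Divergence of the vector field.** If $\theta_j>0$, every child $k$ of $j$ has $x_k<2F_k$, so (8) gives $\partial_jV\ge x_j$. Also, $0\le\partial_j\theta_j\le\theta_j$ almost everywhere, and
$$(F_j/2+1-x_j)_+\,e^{x_j-F_j}\le e^{-F_j/2}.$$
Therefore
$$Y\cdot\nabla V-\operatorname{div}Y\ge\sum_jF_j\theta_j(x_j-1)\ge\frac12\sum_jF_j^2\theta_j-\varepsilon\ge\frac{T^2}2-\varepsilon.$$

The only nonzero off-diagonal derivatives of $Y$ are $\partial_kY_j$ with $j\to k$, and they satisfy $|\partial_kY_j|\le F_j/F_k\le1$. The diagonal derivatives are nonnegative. Hence
$$\sum_{j,k}Y_jY_k\,\partial_kY_j\ge-ST^2.$$
Put $N=\sqrt{4S+T^2}$ and $X=Y/N$. Then $X$ is Lipschitz, $|X|\le1$, and
$$X\cdot\nabla V-\operatorname{div}X\ge\frac{T^2/2-\varepsilon}N-\frac{ST^2}{N^3}\ge\frac{T^2}{4N}-\varepsilon\ge\frac T6\,1_{\{R>0\}}-\varepsilon.$$
In the last step, we used $T\ge F\ge2\sqrt S$ on $\{R>0\}$.

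For nonnegative $g\in C_b^1$, integration by parts gives
$$\int|\nabla g|\,d\pi\ge\int\nabla g\cdot X\,d\pi\ge\frac16\int_{R>0}gT\,d\pi-\varepsilon\int g\,d\pi.$$
Let $g\to1_A$, noting that $T$ is bounded, and apply (14). ∎

### S2.2 Proof of Lemma 2

The case $B=[K]$ is trivial. Otherwise, the noise is additive and $\nabla^2V$ is bounded and continuous. Hence $Z_{1/\kappa}$ is pathwise $C^1$ in $(y,z)$, with bounded derivative, and $Q_B$ preserves $C_b^1$. If $B$ contains $j$ and all its neighbors, the drift does not depend on $x_j$. This gives the commutation.

To prove (9), fix a unit vector $(y',z')$ and $\epsilon>0$. For $0\le t\le1/\kappa$, put
$$\widetilde Z_t=Z_t+\epsilon(1-\kappa t)z'.$$
This process starts at $z+\epsilon z'$, ends at $Z_{1/\kappa}$, and satisfies
$$d\widetilde Z_t=-\nabla_zV(y+\epsilon y',\widetilde Z_t)\,dt+\sqrt2\,(dW_t+\epsilon\vartheta_t^\epsilon\,dt),$$
where
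$$\sqrt2\,\vartheta_t^\epsilon=\frac{\nabla_zV(y+\epsilon y',\widetilde Z_t)-\nabla_zV(y,Z_t)}\epsilon-\kappa z'.$$
We have $|\vartheta_t^\epsilon|\le\sqrt2\,\kappa$, and $\vartheta^\epsilon$ converges pointwise to some $\vartheta^0$ as $\epsilon\downarrow0$. By Girsanov's theorem,
$$Q_Bg(y+\epsilon y',z+\epsilon z')=\mathbb E\Big[g(y+\epsilon y',Z_{1/\kappa})\exp\Big(-\epsilon\!\int_0^{1/\kappa}\!\vartheta^\epsilon\cdot dW-\frac{\epsilon^2}2\!\int_0^{1/\kappa}\!|\vartheta^\epsilon|^2dt\Big)\Big].$$
The uniform bound on $\vartheta^\epsilon$ permits differentiation at $\epsilon=0$. The directional derivative equals
$$y'\cdot Q_B\nabla_Bg+\mathbb E[XN],\qquad X=g(y,Z_{1/\kappa}),\quad N=-\int_0^{1/\kappa}\vartheta^0\cdot dW.$$

The quadratic variation of $N$ is at most $2\kappa$, so $\mathbb Ee^{\lambda N}\le e^{\kappa\lambda^2}$ for all real $\lambda$. Let $v=\mathbb EX=Q_Bg(y,z)$. If $v\in\{0,1\}$, then $\mathbb E[XN]=0$. Otherwise, Jensen's inequality under the weight $X/v$ gives
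$$\mathbb E[XN]\le\inf_{\lambda>0}\frac v\lambda\Big(\kappa\lambda^2+\log\frac1v\Big)=2v\sqrt{\kappa\log(1/v)}.$$
Since $\mathbb E[XN]=\mathbb E[(1-X)(-N)]$, the same bound holds with $1-v$ in place of $v$. Thus $\mathbb E[XN]\le2\sqrt\kappa\,\Upsilon(v)$. Taking the supremum over unit vectors proves (9). ∎

### S2.3 Proof of Lemma 3

Both sides are unchanged when $A$ is replaced by its complement, so assume $q\le1/2$. Put
$$P=\operatorname{Per}_B(A),\qquad g=Q_B1_A,\qquad\Gamma(v)=\pi(g>v).$$
Since $\int_0^1\Gamma\,dv=q$, the function $\Gamma/q$ is a probability density on $[0,1]$. Let
$$H=\int_0^1\frac\Gamma q\log\frac\Gamma q\,dv\ge0.$$
Because $\Theta(\Gamma)\le\Gamma\log(e/\Gamma)$, the left side of the lemma is at least $qH$. It therefore suffices to prove
$$qH\ge\eta\,\ell^\beta\big(q\ell^\beta-16P\big).\tag{15}$$

Take $g_n\to1_A$ as in the definition of $P$. Then $Q_Bg_n\to g$ in $L^1(\pi)$. Applying (2) to $Q_Bg_n$, using (9), and passing to the limit gives
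$$\int_0^1\mathcal I(\Gamma)\,dv\le P+2\sqrt\kappa\int\Upsilon(g)\,d\pi=P+2\sqrt\kappa\int_0^1\Upsilon'\,\Gamma\,dv.\tag{16}$$

**I. The right side of (16).** The function $\Upsilon'$ is odd about $1/2$, and $|\Upsilon'(v)|^2\le\ell(v)$. For uniform $v$, the variable $\ell(v)$ is $1+\log2$ plus a standard exponential variable. Hence $\int_0^1\ell(v)^k\,dv\le3^kk!$, and
$$\int_0^1e^{\lambda\Upsilon'}dv\le\sum_{k\ge0}\frac{\lambda^{2k}3^kk!}{(2k)!}\le e^{3\lambda^2/2}.$$
The entropy inequality now gives
$$\int_0^1\Upsilon'\,\frac\Gamma q\,dv\le\inf_{\lambda>0}\frac{H+3\lambda^2/2}\lambda=\sqrt{6H}.$$
The right side of (16) is thus at most $P+5q\sqrt{\kappa H}$.

**II. The left side of (16).** If $\Gamma\le\sqrt q$, then $\bar\Gamma\ge(\sqrt2-1)\Gamma$ and $\ell(\Gamma)\ge\ell/2$. Hence $\mathcal I(\Gamma)\ge\Gamma\ell^\beta/4$.

If $\Gamma>\sqrt q$, then $w=\log(\Gamma/q)$ satisfies $w>\frac12\log2$ and $1+2w>\ell$. The ratio $(w-1+e^{-w})/(1+2w)$ is increasing for $w>0$, and it exceeds $1/40$ at $w=\frac12\log2$. Hence
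$$\Gamma\log(\Gamma/q)-\Gamma+q=\Gamma\,(w-1+e^{-w})\ge\Gamma\ell/40.$$
The expression on the left is nonnegative for every value of $\Gamma$, and its integral over $[0,1]$ is $qH$. Therefore $\int_{\Gamma>\sqrt q}\Gamma\,dv\le40qH/\ell$.

**III. Conclusion.** Combining the two estimates, we obtain
$$\frac14q\ell^\beta\Big(1-\frac{40H}\ell\Big)\le P+5q\sqrt{\kappa H}.$$
If $H>\ell/80$, then (15) holds because $2\beta\le1$ and $\eta\le1/80$. Otherwise, the arithmetic–geometric mean inequality gives
$$\frac18q\ell^\beta\le P+\frac1{16}q\ell^\beta+100\,\kappa\,qH\,\ell^{-\beta},$$
which rearranges to (15). ∎

### S2.4 Proof of Lemma 4

**I. Reduction to level sets.** The function $\Theta_\Lambda$ is concave and Lipschitz, and it vanishes at $0$ and $1$. With the finite positive measure $\mu=-\Theta_\Lambda''$ on $(0,1)$, we can write
$$\Theta_\Lambda(q)=\int\big(\min\{q,c\}-cq\big)\,\mu(dc).$$
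For bounded $g\ge0$, we have $\int_0^\infty\min\{\pi(g>u),c\}\,du=\sup_{\pi(E)=c}\int_Eg\,d\pi$. Hence
$$\Phi_\Lambda(g)=\int\Big(\sup_{\pi(E)=c}\int g\,(1_E-c)\,d\pi\Big)\mu(dc).$$
Let $A_u=\{h>u\}$. Since $Q_Bh=\int_0^\infty Q_B1_{A_u}\,du$, this representation gives
$$\Phi_\Lambda(Q_Bh)\le\int_0^\infty\Phi_\Lambda(Q_B1_{A_u})\,du.\tag{17}$$

Write
$$q(u)=\pi(A_u),\qquad\ell_u=\ell(q(u)),\qquad P_u=\operatorname{Per}_B(A_u),\qquad\mathcal U=\{u>0:\ell_u<\Lambda_+\}.$$
For $u\notin\mathcal U$, the bound $\Theta_\Lambda(v)\le\min\{v,1-v\}$ gives
$$\Phi_\Lambda(Q_B1_{A_u})\le\overline{q(u)}=\Theta_{\Lambda_+}(q(u)).$$
For $u\in\mathcal U$, we have $\eta\ell_u^{2\beta-1}\ge t$. Lemma 3 and $\Theta_\Lambda\le\Theta/\Lambda$ give
$$\Phi_\Lambda(Q_B1_{A_u})\le\frac{(1-t)\,\Theta(q(u))+16\,t\,\ell_u^{1-\beta}P_u}\Lambda.$$
On $\mathcal U$ we have $\Theta_{\Lambda_+}(q(u))=\Theta(q(u))/\Lambda_+$, and by assumption $(1-t/2)/\Lambda\le1/\Lambda_+$. Substituting into (17), we obtain
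$$\Phi_\Lambda(Q_Bh)\le\Phi_{\Lambda_+}(h)+\frac t\Lambda\int_{\mathcal U}\Big(16\,\ell_u^{1-\beta}P_u-\tfrac12\Theta(q(u))\Big)du.\tag{18}$$

**II. The perimeter term.** Let $D(u)$ be the almost-everywhere derivative of the nondecreasing function
$$u\mapsto\int_{h\le u}|\nabla_Bh|^ph^{1-p}\,d\pi.$$
Then $\int D(u)\,du\le\mathcal E_B(h)$. By (1) and Hölder's inequality, for almost every $u$,
$$P_u\le\big(u\,|q'(u)|\big)^{1-1/p}D(u)^{1/p}.$$
Since $\beta p\le1$, we have $\ell_u^{1-\beta}\le\ell_u^{1-1/p}\Lambda_+^{1/p-\beta}$ on $\mathcal U$. Young's inequality gives
$$\ell_u^{1-\beta}P_u\le\tau\,u\,\ell_u|q'(u)|+\tau^{1-p}\Lambda_+^{1-\beta p}D(u).\tag{19}$$

**III. Absorbing the first term.** The function $u\mapsto\int_0^{q(u)}\ell$ is monotone, so for every $v\ge0$,
$$\int_{\mathcal U\cap(v,\infty)}\ell_u|q'(u)|\,du\le\int_0^{q(v)}\ell(c)\,dc.$$
The right side is always at most $2+\log2\le3$. For $v\ge2$, Markov's inequality gives $q(v)\le1/2$, and the right side equals $q(v)(\ell_v+1)\le2\Theta(q(v))$.

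If $u\in\mathcal U$ and $2<v<u$, then $q(u)\le q(v)\le1/2$, so $v\in\mathcal U$. Using $u\le2+\int_2^\infty1_{\{v<u\}}\,dv$, we conclude that
$$\int_{\mathcal U}u\,\ell_u|q'(u)|\,du\le6+2\int_{\mathcal U}\Theta(q(v))\,dv.\tag{20}$$
By (19) and (20), the integral in (18) is at most
$$96\,\tau+\big(32\tau-\tfrac12\big)\int_{\mathcal U}\Theta(q(u))\,du+16\,\tau^{1-p}\Lambda_+^{1-\beta p}\mathcal E_B(h).$$
The middle term is nonpositive because $\tau\le1/64$. ∎
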